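# Three Deterministic Policies Can Replace Action Overlap: Efficient Policy Gradients for Decoupled Dynamics with Additive Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based reinforcement learning relies on predictions for actions that the data-collecting policy did not take. Nonparametric guarantees usually require randomized actions, and efficient policy-gradient estimators divide by the behavior density. We show that both can be avoided when a transition consists of an intervention, additive in unknown smooth coordinates, followed by an unknown stochastic natural evolution. We assume a compact state space, a known reward, and a smooth positive transition density that is injective in the post-intervention state. We consider actions whose post-intervention states remain in the state space.

First, the zero action and one deterministic damping policy identify the transition law of all such actions. A uniform error $\delta$ on the logged actions implies a counterfactual error $O(\delta\log(1/\delta))$. Second, add one sufficiently close deterministic policy that satisfies a Kalman rank condition. If the smoothness exceeds the state dimension plus two, the gradient of any regular stochastic target policy can be estimated efficiently at the root-$n$ rate from one trajectory per policy. The target has no action overlap with the data, and the number of policies does not grow with the action dimension. In the efficient influence function, a minimum-energy flow replaces the inverse propensity. Finally, for nondegenerate targets covered with a margin, the root-$n$ rate is impossible if the third policy is dropped.

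## I. Introduction

A learned dynamics model is useful mainly because it can be queried at actions that the agent has not tried. Its training data, however, come from policies that choose actions according to the state. Liang et al. [1] illustrate the difficulty with a car that accelerates early in its route and brakes near the end. The log does not show acceleration near the destination, yet policy improvement needs such counterfactuals. Their remedy, intervention-aware dynamics decoupling, splits a transition into an intervention $s\mapsto T_as$ and an action-free natural evolution, with the anchor $T_0s=s$. They combine it with a targeted correction of the policy gradient.

The guarantees in [1] stop at the support of the data. The identifiability theorems compare models that already agree at every reachable state-action pair. The policy-gradient theorem assumes a behavior density bounded away from zero. This leaves open the question that motivates decoupling: *can it reveal the effect of actions that are never taken, accurately enough to estimate a policy gradient?*

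The anchor alone cannot, because changing $T_as$ at unlogged nonzero actions does not change the data. We add one property of the motivating example, namely that impulses add. Specifically, we assume that $T_a$ is translation by $a$ in some unknown smooth coordinates. Neither these coordinates nor the natural evolution has a parametric form.

First, for model learning, state-dependent actions now become a source of information. A damping policy moves the state toward a rest state. By chaining its logged interventions, we learn the total impulse that separates each state from rest. Comparing these totals gives the effect of any action.

Second, for policy learning, an unobserved intervention can be represented by a flow along observed ones. The energy of the flow determines the variance. With one damping policy, the flow must pass through the rest state, and its energy generally diverges. Our main result is that one more policy can spread the flow enough to make its energy finite, in any action dimension.

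Under the regularity and coverage conditions of Section III, this work makes four contributions:

1. We prove that the zero action and one damping policy give all covered counterfactual transitions, at the on-policy estimation rate times a logarithm (Theorem 1).
2. We characterize when the policy gradient has a finite efficiency bound and derive its efficient influence function (Theorem 2).
3. We prove that a third, nearby policy satisfying a rank condition makes this bound finite. Given sufficient smoothness, we construct an estimator that attains it. All nuisance rates are proved rather than assumed (Theorem 3).
4. We prove that the error is polynomially larger without the third policy, for nondegenerate targets covered with a margin (Theorem 4).

## II. Related Work

Linear systems under feedback can be identified by switching among regulators [2]. Recent work on latent linear-Gaussian world models [3] and finite Koopman dictionaries [4] ties identification to residual action variation in every direction. Our model is infinite-dimensional, and its logged actions need span only one or two directions at each state. Schmähling et al. [5] study coordinates in which actions add, for driftless systems trained with random actions. Our intervention stage has the same structure, but it is observed only through an unknown stochastic evolution. Saengkyongam et al. [6] identify the effect of unseen actions that act linearly on a latent variable, assuming an open set of logged actions and an analytic noise density. Iterating a map to its fixed point to obtain identification is an idea we take from the discrete-instrument results [7], [8].

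For policy learning, Kallus and Uehara [9] obtain efficient off-policy gradients under overlap. Without overlap, existing approaches use partial identification [10], extrapolation in a kernel space [11], or overlap in an observed action embedding [12]. Our post-intervention state acts as an embedding, but it is neither observed nor a known function of the data. To our knowledge, Theorem 3 is the first efficient root-$n$ result for policy gradients in a nonparametric decoupled model logged by finitely many deterministic policies.

Several tools are borrowed. The link between variance and graph connectivity is familiar from fixed-effect regression on networks [13]. Our flow construction uses a variation estimate in the style of Lasota and Yorke [14]. Two contractions are known to be able to generate an attractor with interior in any dimension [15], [16], and a cyclic-vector condition appears in [15]. We need a quantitative $L^2$ statement of this kind. Our estimator applies the minimum-variance balancing principle of [17], [18].

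## III. Background

The state space $\mathcal S$ is the closure of a bounded Lipschitz domain in $\mathbb R^d$. The action set $\mathcal A\subset\mathbb R^m$ is compact and contains $0$, with $1\le m\le d$. The bounded reward $r(s,a)$, the discount $\gamma\in(0,1)$ and the Lipschitz initial density $\rho_0$ are known.

Write $z=(x,w)\in\mathbb R^m\times\mathbb R^{d-m}$ and $Ba=(a,0)$. The next state $y$ has density
$$p(y\mid s,a)=k\bigl(y\mid \psi(s)+Ba\bigr),\tag{1}$$
where the chart $\psi$ and the natural evolution $k$ are unknown. The intervention $T_as=\psi^{-1}(\psi(s)+Ba)$ satisfies $T_0=\mathrm{id}$ and $T_aT_{a'}=T_{a+a'}$. Unlike [1], we have no action-dependent latent block, and the second stage is stochastic.

Put $N=\psi(\mathcal S)$. The *covered* pairs are
$$\mathcal C=\{(s,a)\in\mathcal S\times\mathcal A:\ T_as\in\mathcal S\}.$$
This is the analogue of zero-action coverage in [1]. It does not require that $a$ is ever taken.

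Fix an integer $\beta\ge3$, a constant $L$, and a closed ball $\mathbb B$ containing $\mathcal S$ in its interior. The class $\mathcal M$ consists of the pairs $(\psi,k)$ with the following properties:

- $\psi$ is a $C^\beta$ diffeomorphism of $\mathbb R^d$, $\|\psi\|_{C^\beta(\mathbb B)}\le L$, $\psi^{-1}$ is $L$-Lipschitz on $\mathbb B$, and $\psi(\mathcal S)+B\mathcal A\subset\mathbb B$.
- $\|k\|_{C^\beta(\mathbb R^{2d})}\le L$, and each $k(\cdot\mid z)$ restricts to a probability density on $\mathcal S$ bounded below by $1/L$.
- $\sup_{y\in\mathcal S}|k(y\mid z)-k(y\mid z')|\ge|z-z'|/L$ for $z,z'\in\mathbb B$.

The data are independent trajectories $S_{j,0},\dots,S_{j,n}$, $0\le j\le J$, from arbitrary fixed initial states. Trajectory $j$ follows a known deterministic policy $\mu_j\in C^\beta(\mathbb R^d;\mathbb R^m)$, and $\mu_0=0$. We require that the logged pairs are covered and that
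$$h_j(z)=z+B\mu_j(\psi^{-1}(z))$$
is a diffeomorphism. Thus $h_j(N)\subset N$. Let $p_j(y\mid s)=p(y\mid s,\mu_j(s))$, and let $q_j$ be its stationary density. We use three conditions.

- **A1 (Regularity and injectivity).** The true model satisfies the bounds defining $\mathcal M$ with a constant smaller than $L$, and $N+B\mathcal A\subset\operatorname{int}\mathbb B$.
- **A2 (Damping).** There are $0<\lambda_0\le\lambda<1$ such that
$$\lambda_0|a|\le|a+\mu_1(T_as)-\mu_1(s)|\le\lambda|a|\qquad(s\in\mathbb R^d,\ a\in\mathbb R^m).$$
Moreover, $\mu_1$ is covered with a margin $\varrho>0$: $(s,\mu_1(s)+a)\in\mathcal C$ for $s\in\mathcal S$ and $|a|\le\varrho$.
- **A3 (Regular target).** The target policy has a Lebesgue density $\pi_\theta(a\mid s)$ that vanishes outside $\mathcal C$ and is continuously differentiable in $\theta$ in the supremum norm. Both $\pi_\theta$ and $\partial_\theta\pi_\theta$ are bounded and Lipschitz in $s$, uniformly in $a$.

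A2 says that the policy cancels part, but not all, of any impulse. Under A3, the target almost surely chooses none of the logged actions.

Our estimand is the policy gradient $\Theta(p)=\partial_\theta\eta[\pi_\theta]$ at a fixed $\theta$, where $\eta$ is the expected discounted return. We take $\theta$ scalar and treat vectors coordinatewise.

## IV. Methodology

### A. Addressing Model Learning Bias Without Exploration

The first theorem converts accuracy on two deterministic policies into counterfactual accuracy. It applies to any learner whose output lies in $\mathcal M$.

**Theorem 1. (Counterfactual recovery from two policies.)** *Suppose A1 and A2 hold.*

*(a) There is a constant $C$ such that, if $(\hat\psi,\hat k)\in\mathcal M$ satisfies $\max_{j=0,1}\|\hat p_j-p_j\|_\infty\le\delta$ with $0<\delta\le1/2$, then*
$$\sup_{(s,a)\in\mathcal C}\Bigl(|\hat T_as-T_as|+\|\hat p(\cdot\mid s,a)-p(\cdot\mid s,a)\|_\infty\Bigr)\le C\delta\log(1/\delta).$$
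*In particular, $T$ and $p$ are identified on $\mathcal C$.*

*(b) Trajectories $0$ and $1$ yield an estimator in $\mathcal M$ that satisfies the hypothesis of (a) with $\delta=C(\log n/n)^{\beta/(2\beta+2d)}$, with probability tending to one.*

The rate in (b) is the usual uniform rate for the transition density of a single policy. Passing to all covered actions costs at most a logarithm, and $m$ does not enter the exponent.

### B. Addressing Policy Learning Bias Without Overlap

The error of the fitted model is larger than $n^{-1/2}$, so we correct the plug-in gradient. Let $d_\theta$ be the unnormalized discounted state density of the target, and let $V_\theta$ be its value function. The derivative of $\Theta$ with respect to $p$ is
$$G(s,a,y)=\gamma\,\partial_\theta\bigl[d_\theta(s)\pi_\theta(a\mid s)V_\theta(y)\bigr].$$

A *direction* $v=(u,\kappa)$ perturbs $(\psi,k)$. Here $u(s)\in\mathbb R^d$ and $\kappa(y\mid z)$ are bounded and measurable, they are Lipschitz in $s$ and $z$, and $\int_{\mathcal S}\kappa\,dy=0$. Let $\|v\|$ be the sum of their supremum norms and Lipschitz constants. The induced change in $p$ is
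$$\mathcal Dv(y\mid s,a)=u(s)\cdot\nabla_zk(y\mid z)+\kappa(y\mid z),\qquad z=\psi(s)+Ba.$$
Write $\mathcal D_jv$ for its value at $a=\mu_j(s)$. A square-integrable family $\varphi=(\varphi_j(s,y))_j$ is an *influence function* if $\int\varphi_jp_j\,dy=0$ and
$$\sum_j\iint q_j\varphi_j\,\mathcal D_jv\,ds\,dy=\iiint G\,\mathcal Dv\,ds\,da\,dy\quad\text{for all }v.\tag{2}$$
The efficient influence function $\varphi^*$ minimizes $\sum_j\iint\varphi_j^2q_jp_j$. The minimum $\sigma^2$ is the efficiency bound.

To describe $\varphi^*$, let $\ell=\nabla_z\log k$ and $I(z)=\int\ell\ell^\top k\,dy$. Put $z_j(s)=\psi(s)+B\mu_j(s)$ and
$$F(s,a)=\int G(s,a,y)\nabla_zk(y\mid\psi(s)+Ba)\,dy.$$
A *flow* is a family $\omega_j\in L^2(\mathcal S;\mathbb R^d)$ such that, for all bounded Lipschitz $u,u'$,
$$\sum_j\int q_j\omega_j\cdot[u(s)+u'(z_j(s))]\,ds=\iint F\cdot[u(s)+u'(\psi(s)+Ba)]\,ds\,da.\tag{3}$$
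Its *energy* is $\sum_j\int q_j\,\omega_j^\top I(z_j)^{-1}\omega_j$. Define the source density $f$ and the quadratic form $\mathcal E$ by
$$\int f\cdot U=\iint F\cdot[U(\psi(s))-U(\psi(s)+Ba)]\,ds\,da,\qquad \mathcal E(U)=\sum_{j\ge1}\int_N|U-U\circ h_j|^2 .$$

Finally, let $\nu$ be the sum over $j$ of the densities of $z_j(S)$, $S\sim q_j$. Let $\bar G(\cdot,y)$ be the density of the image of $G(s,a,y)\,ds\,da$ under $(s,a)\mapsto\psi(s)+Ba$. Let $G^\perp(z,\cdot)$ be the residual of $\bar G(z,\cdot)$ after projection onto $1$ and the coordinates of $\ell(z,\cdot)$ in $L^2(k(\cdot\mid z))$.

**Theorem 2. (Efficient influence function.)** *Under A1 and A3, the following are equivalent:*

*(i) An influence function exists.*

*(ii) A flow exists.*

*(iii) For some $C$, $|\int f\cdot U|^2\le C\,\mathcal E(U)$ for all bounded Lipschitz $U$.*

*In that case, with $\omega^*$ the flow of minimum energy and $z=z_j(s)$,*
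$$\varphi_j^*(s,y)=\frac{G^\perp(z,y)}{\nu(z)}+\omega_j^*(s)^\top I(z)^{-1}\ell(z,y).\tag{4}$$

Inverse propensity weights reproduce the target's joint law of state and action, which requires overlap. A flow only has to reproduce two marginals, those of the states before and after the intervention.

Our estimator solves an approximate version of (2). Fit $(\hat\psi,\hat k)$ as in Theorem 1(b), using the first $n_1=\lceil n/\log n\rceil$ transitions. Compute $\hat q_j$, $\hat G$ and $\hat{\mathcal D}$ in the fitted model. Let $\hat\varphi$ minimize $\sum_j\iint\varphi_j^2\hat q_j\hat p_j$ subject to $\int\varphi_j\hat p_j\,dy=0$ and
$$\Bigl|\sum_j\iint\hat q_j\varphi_j\hat{\mathcal D}_jv-\iiint\hat G\,\hat{\mathcal D}v\Bigr|\le n^{-1/4}\|v\|\quad\text{for all }v.\tag{5}$$
Call the minimum $\hat\sigma^2$. If (5) is infeasible, set $\hat\varphi=0$ and $\hat\sigma^2=0$. The targeted estimator is
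$$\hat\Theta=\Theta(\hat p)+\frac1{n-n_1-1}\sum_{j}\sum_{t=n_1+1}^{n-1}\hat\varphi_j(S_{j,t},S_{j,t+1}).\tag{6}$$

The remaining issue is whether deterministic policies can support a flow. The main theorem shows that they can.

**Theorem 3. (Efficient policy gradients from deterministic policies.)** *Suppose A1–A3 hold, $\beta>d+2$, and:*

- **A4 (Rank condition).** *For $2\le j\le J$, $\mu_j=\mu_1+\varepsilon\chi_j$ with compactly supported $\chi_j\in C^\beta$. At every $s\in\mathcal S$ with $\mu_1(s)=0$, the vectors $A(s)^i\chi_j(s)$, for $0\le i<m$ and $2\le j\le J$, span $\mathbb R^m$. Here $A(s)=\mathrm{Id}+D\mu_1(s)D\psi(s)^{-1}B$.*

*There is $\varepsilon_0>0$, independent of $k$, the reward, the discount and the target, such that a flow exists for every fixed $\varepsilon\in(0,\varepsilon_0]$. Moreover,*
$$\sqrt n(\hat\Theta-\Theta)=\frac1{\sqrt n}\sum_j\sum_{t=1}^{n-1}\varphi_j^*(S_{j,t},S_{j,t+1})+o_P(1)\ \Rightarrow\ \mathcal N(0,\sigma^2).\tag{7}$$
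*The estimator is regular and efficient, and $\hat\sigma^2\to\sigma^2$ in probability.*

A4 can hold with $J=2$ for every $m$ (Section V), which gives three policies in total. When $\sigma>0$, the interval $\hat\Theta\pm1.96\,\hat\sigma/\sqrt n$ has asymptotic coverage $95\%$.

The mechanism is visible near a rest state, where the two feedback policies act approximately as $x\mapsto Ax$ and $x\mapsto Ax+b$. Undoing one and applying the other is a translation by $b$. Conjugation gives translations by $A^ib$, and these generate a full-rank lattice by A4. The proof alternately folds the source along this lattice and expands it by a power of $A^{-1}$. Its positive and negative parts then cancel at a geometric rate.

We next show what fails without the third policy. Let $h=h_1$. Call the target *nondegenerate* if
$$\int f\cdot g^\sharp\ne0,\qquad g^\sharp=\sum_{i\in\mathbb Z}g\circ h^i,\tag{8}$$
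for some smooth $g$ with values in the range of $B$ and compact support disjoint from the fixed points of $h$. Appendix D shows that $g^\sharp$ is bounded and gives conditions under which (8) holds generically.

**Theorem 4. (The third policy cannot be dropped.)** *Let $J=1$ and suppose A1–A3 hold. Suppose the target is nondegenerate and its actions are covered with a margin, as in A2. There are $\alpha<1/2$ and $c>0$ with the following property. For each large $n$ there is a second model satisfying A1–A3 such that every estimator errs by at least $cn^{-\alpha}$, with probability at least $1/3$, under one of the two models. If $h(x,w)=(\lambda x,w)$, one can take $\alpha=\beta/(2\beta+m)$.*

The proofs are given in Appendices A–D.

## V. Examples

**Systems of the form (1).** The synthetic system of [1] has an additive intervention when $\tanh a$ is used as the action. So does any latent system $\zeta'=\Phi(\zeta)+Ba+\text{noise}$ observed as $s=O(\zeta)$, with unknown diffeomorphisms $\Phi$ and $O$: take $\psi=\Phi\circ O^{-1}$. A1 additionally requires a positive transition density on a compact state space.

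**A three-policy design in any dimension.** Consider a fully actuated mechanical system with position $w$ in a box and velocity $\dot w$ in a ball centered at zero. Its inertia matrix $M(w)$ is smooth and unknown. Impulses add to momentum, so $\psi=(M(w)\dot w,w)$. Let $k$ be any natural evolution allowed by A1, and log the three policies
$$0,\qquad -c_d\dot w,\qquad -c_d\dot w+\varepsilon\chi,$$
with gain $c_d>0$ and $\chi$ constant on $\mathcal S$. Then $A=\mathrm{Id}-c_dM(w)^{-1}$. For a large enough action set, A2 holds if the eigenvalues of $M$ lie in a compact subset of $(c_d,\infty)$. A4 holds if, throughout the box, these eigenvalues are simple and $\chi$ is orthogonal to no eigenvector. Under A2, offsets along all $m$ axes always satisfy A4.

By comparison, an unrestricted control-affine mean has $m+1$ unknown vector coefficients at each state. It needs $m+1$ deterministic policies for identification alone.

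## VI. Conclusion

When interventions add, decoupled dynamics support counterfactual estimation without action overlap. Under A1–A4 and sufficient smoothness, two deterministic policies recover the covered dynamics, and a nearby third gives efficient root-$n$ policy gradients. The results rely on exact additivity and on process noise that covers the state space. They are asymptotic for a fixed model and fixed $\varepsilon$. We make no claim about the computational cost of the estimator.

## Appendix A: Proof of Theorem 1

Constants may depend on the true model, the class and the policies. They do not depend on the competing model or on $n$. For a covered pair, write $\xi=\psi(s)$ and $z=\xi+Ba$.

Write $h_j(x,w)=(H_j(x,w),w)$. By A2, $H_1(\cdot,w)$ is a bi-Lipschitz $\lambda$-contraction of $\mathbb R^m$, and hence a diffeomorphism. Its unique fixed point $x^*(w)$ is $C^\beta$ by the implicit function theorem.

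Let $N_w=\{x:(x,w)\in N\}$, and let $\mathcal W$ be the compact set of $w$ with $N_w\neq\emptyset$. For $w\in\mathcal W$, the set $N_w$ is closed and invariant under $H_1(\cdot,w)$, so it contains $x^*(w)$. By the margin in A2, it contains the ball of radius $\varrho$ around $x^*(w)$.

*Part (a).* Put $U=\hat\psi\circ\psi^{-1}-\mathrm{id}$, which is uniformly Lipschitz on $N$. Fix $\xi\in N$. The zero action at $\psi^{-1}(h\xi)$ and the action $\mu_1$ at $\psi^{-1}(\xi)$ have the same true next-state density, $k(\cdot\mid h\xi)$. Their fitted densities are
$$\hat k(\cdot\mid h\xi+U(h\xi))\quad\text{and}\quad\hat k(\cdot\mid h\xi+U(\xi)).$$
These differ by at most $2\delta$, and both arguments lie in $\mathbb B$. Hence $|U(h\xi)-U(\xi)|\le2L\delta$.

Let $U_0(x,w)=U(x^*(w),w)$ and $U_1=U-U_0$. Telescoping along $K$ iterates gives $|U_1|\le2LK\delta+C\lambda^K$ on $N$. Taking $K\asymp\log(1/\delta)$ yields
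$$|U_1|\le C\Delta\ \text{ on }N,\qquad \Delta=\delta\log(1/\delta).\tag{9}$$
Since $U_0(\xi)=U_0(z)$,
$$\hat\psi(s)+Ba-\hat\psi(T_as)=U_1(\xi)-U_1(z)=O(\Delta).$$
Applying $\hat\psi^{-1}$ bounds $\hat T_as-T_as$. Applying $\hat k$ gives
$$\hat p(\cdot\mid s,a)=\hat p_0(\cdot\mid T_as)+O(\Delta)=p(\cdot\mid s,a)+O(\Delta).$$

*Part (b).* Let $b_n=(\log n/n)^{1/(2\beta+2d)}$. Because $\mathcal S$ is Lipschitz, its intersection with the $b_n$-ball around any $s\in\mathcal S$ contains a ball of radius $cb_n$. On that ball, let $W_s$ be the $L^2$ representer of evaluation at $s$ for polynomials of degree below $\beta$. Extend it by zero. Scaling gives $|W_s|\le Cb_n^{-d}$.

For $j=0,1$, suppressing $j$ in the states, define
$$\tilde p_j(y\mid s)=\frac{\sum_{t=1}^{n-1}W_s(S_t)W_y(S_{t+1})}{\sum_{t=1}^{n-1}W_s(S_t)}.$$
Given the past up to $S_{t-1}$, the pair $(S_t,S_{t+1})$ has density $p_j(s\mid S_{t-1})p_j(y\mid s)\le L^2$. Center each summand by this conditional expectation. The even and the odd terms then form martingales, with increments at most $R=Cb_n^{-2d}$ and predictable variation at most $V=Cnb_n^{-2d}$.

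Freedman's inequality [19] bounds the probability of a deviation $x$ by $2\exp\{-x^2/(2V+2Rx/3)\}$. Thus, with probability tending to one, all centered averages are $O(b_n^\beta)$ on a $1/n$-net of $\mathcal S^2$ of polynomial size.

The function $\bar q=(n-1)^{-1}\sum_tp_j(\cdot\mid S_{t-1})$ is at least $1/L$ on $\mathcal S$ and has bounded $C^\beta$ norm. By polynomial reproduction, the averaged numerator is $\bar q(s)p_j(y\mid s)+O(b_n^\beta)$, and the averaged denominator is $\bar q(s)+O(b_n^\beta)$. Hence $\tilde p_j-p_j=O(b_n^\beta)$ on the net.

Choose a member of $\mathcal M$ that minimizes, up to $1/n$, the largest discrepancy from $\tilde p_0$ and $\tilde p_1$ on the net. The truth is a candidate, and all candidates are uniformly Lipschitz. This proves (b). ∎

## Appendix B: Proof of Theorem 2

**Lemma 1.** *If two models in $\mathcal M$ satisfy $|\bar p-p|\le\Delta$ on $\mathcal C\times\mathcal S$, then $\|G_{\bar p}-G_p\|_\infty\le C\Delta$ and*
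$$\Theta(\bar p)-\Theta(p)=\iiint G_p\,(\bar p-p)+O(\Delta^2).$$
*Moreover, $G_p$ is bounded, is Lipschitz in $s\in\mathcal S$, and vanishes outside $\mathcal C$.*

*Proof.* Let $P_\theta$ be the transition operator of the target and $r_\theta(s)=\int r\pi_\theta\,da$. Then $V_\theta=(1-\gamma P_\theta)^{-1}r_\theta$ and $d_\theta=(1-\gamma P_\theta^*)^{-1}\rho_0$. Both resolvents are bounded on $L^\infty$. For the second, use that $P_\theta^*$ contracts $L^1$ and maps it boundedly into $L^\infty$.

By the resolvent identity, $d_\theta$, $V_\theta$ and their $\theta$-derivatives are bounded and change by $O(\Delta)$ when $p$ is replaced by $\bar p$. The same identity gives
$$\eta_{\bar p}-\eta_p=\gamma\iiint\bar d_\theta\,\pi_\theta\,(\bar p-p)\,V_\theta.$$
Differentiating in $\theta$ proves the expansion. Lipschitz continuity follows from A3 and from $d_\theta=\rho_0+\gamma P_\theta^*d_\theta$ and its $\theta$-derivative. ∎

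By A1, smooth compactly supported directions generate paths in $\mathcal M$. Mollification shows that they are dense among directions for both sides of (2). Lemma 1 therefore shows that (2) is the usual pathwise definition of an influence function.

The injectivity bound implies that $I(z)$ is positive definite on $N$, uniformly by compactness. The density $\nu$ is bounded, and its $j=0$ term bounds it below on $N$. The function $\bar G$ is bounded and vanishes for $z\notin N$.

*Equivalence of (i) and (ii), and formula (4).* On $N$, decompose $\kappa/k=u'(z)\cdot\ell+\kappa^\perp$, where $\kappa^\perp$ is orthogonal to $1$ and $\ell$ under $k(\cdot\mid z)$. The components $u,u',\kappa^\perp$ are Lipschitz in the state variables and vary freely. We have
$$\mathcal Dv/k=(u(s)+u'(z))\cdot\ell+\kappa^\perp.$$
Likewise, any centered $\varphi_j$ has an orthogonal decomposition $\omega_j^\top I^{-1}\ell+\varphi_j^\perp$, with $\omega_j=\int\varphi_j\ell k\,dy$. Its squared norm, summed over $j$, is the energy of $\omega$ plus the squared norm of $\varphi^\perp$.

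Equation (2) splits into (3) and
$$\sum_j\iint q_j\varphi_j^\perp\kappa^\perp k\,ds\,dy=\iint G^\perp\kappa^\perp k\,dz\,dy .$$
The function $G^\perp/\nu$ solves the latter equation. It lies in the closure of the functions $\kappa^\perp$, so it is the solution of minimum norm. This proves the equivalence and (4).

*Equivalence of (ii) and (iii).* Set $U=u\circ\psi^{-1}$ and $U'=U+u'$. Then (3) splits into
$$\sum_{j\ge1}\int q_j\omega_j\cdot(U-U\circ h_j)(\psi(s))\,ds=\int f\cdot U,$$
$$\sum_{j\ge0}\int q_j\omega_j\cdot U'(z_j(s))\,ds=\iint F\cdot U'(\psi(s)+Ba)\,ds\,da.$$
By the Riesz representation theorem, the first equation has an $L^2$ solution exactly when (iii) holds. In the second, the right side and the terms with $j\ge1$ are integrals of $U'$ against $L^2$ functions on $N$. Since $z_0=\psi$ and $q_0\ge1/L$, some $\omega_0\in L^2$ solves it. ∎

## Appendix C: Proof of Theorem 3

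For small $\varepsilon$, the policies in A4 are covered and each $h_j$ is a diffeomorphism.

### 1) Existence of a flow

**Lemma 2.** *Under A2 and A4 there is $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$. Let $f$ be a bounded scalar function of bounded variation, supported in $N$, with $\int f(x,w)\,dx=0$ for almost every $w$. Then $|\int fU|^2\le C_{f,\varepsilon}\,\mathcal E(U)$ for all continuous $U$.*

*Proof.* Write $\mathcal E=\int\mathcal E_w\,dw$, where $\mathcal E_w$ is the corresponding sum of integrals over $N_w$.

*Step 1: approximate lattice translations.* Fix $w_0\in\mathcal W$. Let $R$ have as columns $m$ independent vectors from A4 at the rest state with parameter $w_0$. For $w\in\mathcal W$, use the coordinate $\zeta$ defined by $x=x^*(w)+\varepsilon R\zeta$. Continue to write $H_j$ for the rescaled maps.

As $(\varepsilon,w)\to(0,w_0)$, these maps converge in $C^2$ on compact sets to
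$$L_j(\zeta)=\bar A\zeta+b_j,\qquad \bar A=R^{-1}AR,\quad b_1=0,\quad b_j=R^{-1}\chi_j .$$
Their inverses converge in the same sense. Also, $\|\bar A^M\|\le C\lambda^M$.

The composition $L_1^iL_jL_1^{-i-1}$ is translation by $\bar A^ib_j$. By the choice of $R$, translation by any $e\in\mathbb Z^m$ is therefore a finite word in the $L_j^{\pm1}$. Fix such a word, and let $t_e$ be the same word in the $H_j^{\pm1}$. Then $t_e$ converges to translation by $e$ in $C^2$ on compact sets.

*Step 2: folding and expanding.* Let $Q=[-2,2]^m$ and $E=\bar A^{-M}Q$, with $M$ large enough that $Q\subset E$. Put $\mathcal V=\mathbb Z^m\cap2E$. Comparing volumes gives
$$\#\mathcal V\le\operatorname{vol}(3E)=12^m|\det\bar A|^{-M}.$$
Below, $C_0$ denotes constants independent of $M$. The notation $o(1)$ refers to $(\varepsilon,w)\to(0,w_0)$ with $M$ fixed, and is uniform in $f$.

Choose a smooth $\vartheta\ge0$, compactly supported in $(-1,1)^m$, with $\sum_{e\in\mathbb Z^m}\vartheta(\cdot-e)=1$. Then $\vartheta_\Sigma=\sum_{e\in\mathcal V}\vartheta\circ t_e^{-1}$ tends to $1$ in $C^1(E)$. For $f\in C_c^1(\operatorname{int}E)$ with zero integral, define
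$$\bar f=\sum_{e\in\mathcal V}\Bigl(\frac f{\vartheta_\Sigma}\circ t_e\Bigr)|\det Dt_e|,\qquad \mathcal Lf=\bigl((\vartheta\bar f)\circ H_1^M\bigr)\,|\det DH_1^M|.$$
Changes of variables give $\int\vartheta\bar f=\int\mathcal Lf=0$. The support of $\mathcal Lf$ lies in $H_1^{-M}[-1,1]^m$, which is close to $E/2$. Thus $\mathcal L$ preserves this class of functions.

The same changes of variables give
$$\int(f-\mathcal Lf)U=\sum_e\int\vartheta\Bigl(\frac f{\vartheta_\Sigma}\circ t_e\Bigr)|\det Dt_e|\,(U\circ t_e-U)+\int\vartheta\bar f\,(U-U\circ H_1^{-M}).$$
Only finitely many words occur. Starting from $Q$, all their intermediate points stay in a fixed bounded set. For small $\varepsilon$, this set corresponds to points within distance $\varrho$ of $x^*(w)$, and hence to points of $N_w$. Telescoping along each word, changing variables and applying Cauchy–Schwarz gives
$$\Bigl|\int(f-\mathcal Lf)U\Bigr|\le C_{M,\varepsilon}\|f\|_2\,\mathcal E_w(U)^{1/2}.\tag{10}$$

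*Step 3: contraction.* The number of lattice points is offset by the Jacobian, so
$$\|\mathcal Lf\|_\infty\le(1+o(1))\,\#\mathcal V\,|\det\bar A|^M\|f\|_\infty\le C_0\|f\|_\infty.\tag{11}$$
The sets $t_eQ$ overlap at most $6^m$ times, and $\|f\|_1\le\operatorname{diam}(E)\|\nabla f\|_1$. Hence
$$\|\nabla\bar f\|_{L^1(Q)}\le C_0\|\nabla f\|_1+o(1)\|f\|_1\le C_0\|\nabla f\|_1 .$$
Since $\int\vartheta\bar f=0$ and $\int\vartheta=1$, the Poincaré inequality on the fixed cube $Q$ gives the same bound for $\|\bar f\|_{L^1(Q)}$. Therefore
$$\|\nabla\mathcal Lf\|_1\le(\|\bar A^M\|+o(1))\|\nabla(\vartheta\bar f)\|_1+o(1)\|\vartheta\bar f\|_1\le C_0\lambda^M\|\nabla f\|_1.\tag{12}$$

First choose $M$ with $C_0^2\lambda^M\le1/4$. Then restrict $(\varepsilon,w)$ to a neighborhood of $(0,w_0)$ in which these estimates hold. With $[f]^2=\|f\|_\infty\|\nabla f\|_1$, (11) and (12) give $[\mathcal Lf]\le[f]/2$. We also have $\|f\|_2^2\le\|f\|_\infty\|f\|_1\le\operatorname{diam}(E)[f]^2$.

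Thus $\|\mathcal L^if\|_2$ decays geometrically. Summing (10) over the functions $\mathcal L^if$ gives
$$\Bigl|\int fU\Bigr|^2\le C_\varepsilon\|f\|_\infty\|\nabla f\|_1\,\mathcal E_w(U).\tag{13}$$
Now cover $\mathcal W$ by finitely many of these neighborhoods and return to the coordinate $x$. We obtain $\varepsilon_0,c_1>0$ such that, for each $\varepsilon\le\varepsilon_0$, (13) holds uniformly in $w\in\mathcal W$. It applies to all mean-zero $C^1$ functions supported within distance $c_1\varepsilon$ of $x^*(w)$.

*Step 4: general sources.* Let $f$ be as in the lemma, and let $f_i$ be the density of its image under $h^i$. Each $f_i$ satisfies the same hypotheses, and
$$\Bigl|\int(f_i-f_{i+1})U\Bigr|=\Bigl|\int f_i(U-U\circ h)\Bigr|\le\|f_i\|_2\,\mathcal E(U)^{1/2}.$$
Choose $K$ with $\lambda^K\operatorname{diam}N<c_1\varepsilon/2$. It remains to treat $f_K$.

Mollify $f_K$ in $x$ only, at a scale below $c_1\varepsilon/2$. This preserves the zero integrals and the supremum bound. The $L^1$ norm of the resulting $x$-gradient is at most the total variation of $f_K$. Apply (13) for almost every $w$, integrate in $w$ by Cauchy–Schwarz, and let the mollification scale tend to zero. ∎

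We apply the lemma to each coordinate of the source in Theorem 2. By Lemma 1, $F(\cdot,a)\mathbf 1_{\mathcal S}$ is bounded and of bounded variation, uniformly in $a$. The source is the integral over $a$ of the difference between its images under $\psi$ and $\psi+Ba$. It is therefore bounded and of bounded variation. It is supported in $N$ by coverage. Its integrals over $x$ vanish because $Ba$ preserves $w$. Hence condition (iii) holds, so a flow and $\varphi^*$ exist.

### 2) Linearization around the fitted model

The chart is not unique, so $\hat\psi$ need not be close to $\psi$. The next lemma accounts for this.

**Lemma 3.** *In the setting of Theorem 1(a), let $\tau=\Delta^{1-1/\beta}$ be sufficiently small. The following hold on $\mathcal C\times\mathcal S$.*

*(a) There is a direction $v$ with $\|v\|\le C\tau$ and $|p-\hat p-\hat{\mathcal D}v|\le C\tau^2$.*

*(b) For each $v$ there is $\tilde v$ with $\|\tilde v\|\le C\|v\|$ and $|\hat{\mathcal D}v-\mathcal D\tilde v|\le C\tau\|v\|$. The same holds with $\mathcal D$ and $\hat{\mathcal D}$ exchanged.*

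*Proof.* Put $\Gamma=\mathrm{id}+U_0$ and $\kappa_0(y\mid z)=k(y\mid z)-\hat k(y\mid\Gamma z)$. By (9) and the bound on $\hat p_0-p_0$, both $U_1$ and $\kappa_0(y\mid\cdot)$ are $O(\Delta)$ on $N$. Their $C^\beta$ norms are uniformly bounded on a fixed neighborhood of $N$.

Any such function has gradient and Lipschitz constant $O(\tau)$ on $N$. To see this, let $t=\Delta^{1/\beta}$. Within distance $t$ of each $z\in N$ there is a ball of radius $ct$ contained in $N$. The Taylor polynomial of degree $\beta-1$ at $z$ is $O(\Delta)$ on that ball, so derivatives of order $i<\beta$ at $z$ are $O(\Delta t^{-i})$. Use Taylor's formula for distances below $t$ and the supremum bound for larger distances.

Since $\Gamma=\hat\psi\circ\psi^{-1}-U_1$, the map $\Gamma$ is uniformly bi-Lipschitz on $N$, and $D\Gamma$ has a bounded inverse there. Also $D\Gamma(z)=D\Gamma(\xi)$, because $U_0$ depends only on $w$. The fitted post-intervention coordinate is
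$$\hat z=\hat\psi(s)+Ba=\Gamma z+U_1(\xi).$$
Functions defined on subsets are extended below by Lipschitz extension and truncation. In the case of $\kappa$ we then recenter in $y$. This changes norms by at most a constant factor.

For (a), set $u(s)=-U_1(\xi)$ and $\kappa(y\mid\Gamma z)=\kappa_0(y\mid z)$. Then
$$p-\hat p=\kappa(y\mid\hat z+u)+\hat k(y\mid\hat z+u)-\hat k(y\mid\hat z)=\hat{\mathcal D}v+O(\tau^2).$$

For (b), set $\tilde u(s)=D\Gamma(\xi)^{-1}u(s)$ and $\tilde\kappa(y\mid z)=\kappa(y\mid\Gamma z)$. The claim follows from $\hat z=\Gamma z+O(\Delta)$ and
$$\nabla k(y\mid z)=D\Gamma(z)^\top\nabla\hat k(y\mid\Gamma z)+O(\tau).$$
The inverse substitution gives the exchanged statement. ∎

### 3) Analysis of the estimator

By Theorem 1(b), with probability tending to one, Lemma 3 applies with the deterministic value
$$\tau=n^{-(\beta-1)/(2\beta+2d)}(\log n)^{O(1)}.$$
This is $o(n^{-1/4})$ because $\beta>d+2$. Work on this event, conditionally on the first $n_1$ transitions.

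Lemma 1 gives $\|\hat G-G\|_\infty=O(\tau)$. Since $p_j\ge1/L$, each chain strictly contracts mean-zero densities in $L^1$. This gives $\|\hat q_j-q_j\|_1=O(\tau)$. The stationarity equations then give the same bound in the supremum norm.

*Convergence of $\hat\varphi$.* By Lemma 3(b) and (2), $\varphi^*$ satisfies (5) with the smaller tolerance $C\tau\|v\|$. Recentering it under $\hat p_j$ does not affect (5), because $\int\hat{\mathcal D}v\,dy=0$. Hence the program is feasible and $\hat\sigma^2\le\sigma^2+o(1)$.

Along any sequence of fitted models in our event, $\hat\varphi$ is therefore bounded in $L^2$. Every weak limit is centered under $p_j$ and satisfies (2), by the exchanged form of Lemma 3(b). Its squared norm is at most $\sigma^2$, so it equals $\varphi^*$. The norms then converge as well. Thus $\|\hat\varphi-\varphi^*\|_2\to0$ and $\hat\sigma^2\to\sigma^2$.

*Bias.* Let $\bar\varphi_j(s)=\int\hat\varphi_jp_j\,dy=\int\hat\varphi_j(p_j-\hat p_j)\,dy$. Then $\|\bar\varphi_j\|_2=O(\tau)$. Take $v$ from Lemma 3(a). Using (5) and Lemma 1,
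$$\begin{aligned}\sum_j\int q_j\bar\varphi_j&=\sum_j\iint\hat q_j\hat\varphi_j\hat{\mathcal D}_jv+O(\tau^2)\\&=\iiint\hat G\,(p-\hat p)+O(n^{-1/4}\tau)\\&=\Theta(p)-\Theta(\hat p)+o(n^{-1/2}).\end{aligned}$$

*Fluctuation.* Decompose each summand in (6) as
$$\varphi_j^*+\bigl(\hat\varphi_j-\varphi_j^*-\bar\varphi_j(S_{j,t})\bigr)+\bar\varphi_j(S_{j,t}).$$
Each evaluated pair has conditional density at most $L^2$. The middle terms are martingale differences, so their average has variance $o(1/n)$.

The contraction in $L^1$ and the bound on $p_j$ give, for some $\rho<1$ and all $i\ge1$,
$$\Bigl|\mathbb E[\bar\varphi_j(S_{j,t+i})\mid S_{j,t}]-\int q_j\bar\varphi_j\Bigr|\le C\rho^i\|\bar\varphi_j\|_2 .$$
The average of the last terms is therefore $\int q_j\bar\varphi_j+O_P(\tau/\sqrt n)$.

Since $n_1=o(n)$, these estimates prove the expansion in (7). The martingale central limit theorem for the independent ergodic chains gives the normal limit.

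Along smooth paths the scores are bounded, and a second-order expansion of the log likelihood gives local asymptotic normality. The convolution theorem (see [20] for Markov chains) states that the limit law of any regular estimator is a convolution of $\mathcal N(0,\sigma^2)$ with another law. An estimator with expansion (7) is regular by Le Cam's third lemma, and it attains this bound. ∎

## Appendix D: Proof of Theorem 4

On the support of $g$, the distance $|x-x^*(w)|$ is bounded above and away from zero. Each application of $h$ multiplies this distance by at most $\lambda$. Every orbit therefore meets the support a uniformly bounded number of times, and all partial sums of $g^\sharp$ are uniformly bounded.

Choose $i_0\ge0$ such that $g\circ h^i=0$ on $N$ for $i>i_0$. Let $U_K$ be $\sum_{i=-K}^{i_0}g\circ h^i$ multiplied by a fixed smooth cutoff that equals one near $N$ and is supported in $\operatorname{int}\mathbb B$. Telescoping gives $U_K-U_K\circ h=g\circ h^{-K}$ on $N$. Since $|\det Dh|\le\lambda^m$, this identity and dominated convergence give
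$$\mathcal E(U_K)\le C\lambda^{mK},\qquad\int f\cdot U_K\to\int f\cdot g^\sharp\ne0.$$

The forward images of the support of $g$ lie in one forward-invariant compact set. Composition with $h^{-1}$ is a bounded operator on the $C^\beta$ functions supported there. Hence $\|U_K\|_{C^\beta}\le C\Lambda^K$ for some $\Lambda>1$. If $h(x,w)=(\lambda x,w)$, we may take $\Lambda=\lambda^{-\beta}$.

Put $t=c_2\Lambda^{-K}$ and $\Psi=\mathrm{id}+tU_K$, and define
$$\bar\psi=\Psi\circ\psi,\qquad\bar k(y\mid z)=k(y\mid\Psi^{-1}z).$$
For small $c_2$, the map $\Psi$ is a diffeomorphism that preserves $\mathbb B$ and is $C^\beta$-close to the identity. The new model therefore satisfies A1 and the inequalities in A2, with slightly changed constants.

We have $\bar p(\cdot\mid s,a)=k(\cdot\mid\bar z)$, where $\bar z=\Psi^{-1}(z+tU_K(\xi))$ satisfies
$$\bar z-z=t\,[U_K(\xi)-U_K(\bar z)]=t\,[U_K(\xi)-U_K(z)]+O(c_2t).$$
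This difference is $O(t)$ and lies in the range of $B$. The margins therefore preserve the coverage conditions in A2 and A3. By Lemma 1,
$$\Theta(\bar p)-\Theta(p)=t\Bigl(\int f\cdot U_K+O(c_2)\Bigr).$$
For small $c_2$ and large $K$, its absolute value is at least a constant multiple of $t$.

The zero-action trajectories have identical laws. For $\mu_1$, we have $|\bar z-z|\le Ct|U_K(\xi)-U_K(h\xi)|$. All densities are bounded above and below, so the Kullback–Leibler divergence between the two data laws is at most $Ct^2(1+n\lambda^{mK})$.

Take the least $K$ with $n\Lambda^{-2K}\lambda^{mK}\le1$. For small $c_2$ the divergence is at most $1/8$, so the total variation distance is at most $1/4$. Every test between the models then errs with probability at least $3/8$ under one of them. Finally, $t\asymp n^{-\alpha}$ with
$$\alpha=\frac{\log\Lambda}{2\log\Lambda+m\log(1/\lambda)}<\frac12 .$$
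An estimator with error below half the separation would give a correct test, which proves the theorem. ∎

*When the target is nondegenerate.* Suppose the reward depends only on the state, and put $\bar r(z)=\int r(y)k(y\mid z)\,dy$. Suppose that, on some open set of covered pairs, $\rho_0\pi_\theta$ is bounded below by a positive constant and $B^\top\nabla\bar r\ne0$. The quantity $\gamma^{-1}\int f\cdot g^\sharp$ is analytic for $|\gamma|<1$. Its value at $\gamma=0$ is
$$\iint\rho_0(s)\,\partial_\theta\pi_\theta(a\mid s)\,\nabla\bar r(z)\cdot[g^\sharp(\xi)-g^\sharp(z)]\,ds\,da.$$

Choose $(s,a)$ and $(s,a')$ in the open set such that $\xi$, $z$ and $z'=\xi+Ba'$ are not fixed by $h$, and $z$ lies on neither of the other two orbits. Let $g$ be $BB^\top\nabla\bar r(z)$ times a narrow nonnegative bump at $z$. The scalar product in the integrand is then continuous near both pairs, nonzero at $(s,a)$, and zero at $(s,a')$.

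The displayed integral is thus a nonzero linear functional of the policy direction $\partial_\theta\pi_\theta$. For every direction outside its kernel, (8) holds for all $\gamma$ outside a discrete subset of $(0,1)$.
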